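# SYNCHRONIZING TWO CURVES CAN TAKE EXPONENTIALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

Curves are commonly synchronized by aligning each of them to the current average and then averaging again. Wang and Gasser (1999) proposed such an iteration, based on dynamic time warping, and left its rate of convergence open. We determine its worst-case behavior for two real-valued curves on a grid of $n$ intervals, under a fixed and sufficiently weak convex penalty on the slopes of the warps. The average can stay at a fixed distance from its limit for $2^{cn}$ iterations, and approximating that limit is PSPACE-hard. Over all grids, the worst-case number of iterations until the average moves by at most $\varepsilon$ is $\varepsilon^{-2+o(1)}$. For unsmoothed data with Gaussian noise of level $\sigma$, and without the derivative term, the number of iterations is with high probability at most $\sigma^{-2}$ times a polynomial in $n$, and the exponent 2 is sharp. Our curves depend on the grid and oscillate on its scale. The exponential bound also holds for barycenter averaging of two univariate time series from a suitable start.

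*AMS subject classifications.* Primary 62R10; secondary 68Q17, 68Q25.

*Key words and phrases.* Curve registration, dynamic time warping, rate of convergence, structural average.

## 1. Introduction

Growth curves or evoked potentials from different subjects show the same features at different times, and pointwise averaging flattens these features. The usual remedy is to find increasing time transformations $g_1,\dots,g_m$ for the curves $f_1,\dots,f_m$ and to form the structural average

$$\mu(t)=\frac1m\sum_{i=1}^m f_i(g_i(t))$$

[Kneip and Gasser (1992)]. When the $g_i$ are found by comparing each curve with $\mu$, the transformations and the average are computed in turn [Ramsay and Li (1998)].

Wang and Gasser (1999) carried out the alignment step by dynamic time warping. They gave a contraction argument for convergence under a large quadratic penalty, while recommending a flat penalty in practice. In their Section 4.5 they left the rate of convergence open and reported that at most five iterations sufficed in simulations.

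Later work concerns a close relative, the DBA algorithm of Petitjean, Ketterlin and Gançarski (2011). Schultz and Jain (2018) proved that it terminates. The results closest to ours are those of Brüning, Driemel, Ergür and Röglin (2024). By adapting the $k$-means example of Vattani (2011), they obtained two sequences of points in the plane on which DBA takes exponentially many iterations. They also proved a polynomial bound under Gaussian perturbation for a fixed number of sequences. We know of no earlier superpolynomial lower bound for real-valued data.

We prove an exponential lower bound for the Wang–Gasser iteration with two real-valued curves, the prescribed identity start and a fixed weak penalty, which may be strictly convex. The delay is not merely a matter of exact termination: both the average and the cost stay a fixed distance from their limits. The same construction gives the sharp exponents in the stopping tolerance and the noise level. It also shows that the limit is PSPACE-hard to approximate, although the global minimization problem for two curves is solvable in polynomial time.

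Two ideas are borrowed. Chains of gadgets on geometric scales appear in Vattani (2011). Orponen (1996) used a counter to drive a space-bounded computation in a network with decreasing energy. Analogous conclusions for other algorithms are the PSPACE-hardness of the $k$-means method [Roughgarden and Wang (2016)] and the sharpness of the exponent 2 for steepest descent [Cartis, Gould and Toint (2010)]. The task here is to realize a general computation with only two scalar curves, and to lose only a constant factor of the cost at each level of the chain.

Section 2 defines the iteration, Section 3 constructs the curves and Section 4 contains the main theorem. Section 5 treats DBA and continuous time. Noise is considered in Section 6.

## 2. The iteration on a grid

Fix $\alpha\in[0,1]$ and $\theta\in(0,1]$. With $\|\cdot\|$ the sup-norm on $[0,1]$, put

$$Y_i(x)=\left(\alpha\frac{f_i(x)}{\|f_i\|},\ (1-\alpha)\frac{f_i'(x)}{\|f_i'\|}\right).$$

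A *warp* is a nondecreasing map $g$ of $\{0,\dots,n\}$ into itself with $g(0)=0$, $g(n)=n$ and $|g(t)-t|\le\theta n$. Write $Y_i\circ g$ for $t\mapsto Y_i(g(t)/n)$. Let $|\cdot|$ be the Euclidean norm and $|x|_n^2=n^{-1}\sum_{t=1}^n|x(t)|^2$. The grid form of criterion (11) of Wang and Gasser (1999) is

$$\mathcal C_i(g,\eta)=|Y_i\circ g-\eta|_n^2+\frac2n\sum_{t=1}^n\phi\big(g(t)-g(t-1)\big).\tag{1}$$

Starting from $g_i^0(t)=t$, the algorithm computes

$$\eta^k=\frac1m\sum_{i=1}^mY_i\circ g_i^k,\qquad g_i^{k+1}\in\arg\min_g\mathcal C_i(g,\eta^k).\tag{2}$$

Ties may be broken arbitrarily. Define the cost and the stopping time by

$$J^k=\frac1m\sum_{i=1}^m\mathcal C_i(g_i^k,\eta^k),\qquad T(\varepsilon)=\min\{k\ge1:|\eta^k-\eta^{k-1}|_n\le\varepsilon\}.$$

ASSUMPTION 1. The penalty $\phi:[0,\infty)\to[0,\infty]$ is convex, $\phi(1)=0$ and $\phi(0)+\phi(2)\le1/8$.

REMARK 2.1. This covers $\phi(x)=a(x-1)^2/2$ for $0\le a\le1/8$, and it allows steps longer than 2 to be forbidden. Steps of length 0 must be allowed, since otherwise the identity is the only warp.

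LEMMA 2.1. *We have $J^k-J^{k+1}\ge|\eta^{k+1}-\eta^k|_n^2$. Hence $\eta^k$ and $J^k$ are eventually constant, with values $\eta^\infty$ and $J^\infty$, and*

$$T(0)\le4^{mn},\qquad T(\varepsilon)\le1+\varepsilon^{-2}.\tag{3}$$

PROOF. By (2), $J^k\ge m^{-1}\sum_i\mathcal C_i(g_i^{k+1},\eta^k)=J^{k+1}+|\eta^{k+1}-\eta^k|_n^2$. There are at most $4^n$ warps, and $J^0\le1$ because $|Y_i|\le1$. □

## 3. Constructing the two curves

We describe a machine, express its moves as minimizations, and then encode these minimizations as alignments.

### 3.1. A chain of automata

Fix an integer $q\ge2$ and a finite alphabet $\Gamma$ with marked symbols $\#$ and $\rho^*$, possibly equal. A *machine* has cells $1,\dots,N$. Cell $j$ has an integer $1\le q_j\le q$, two maps $F_j,G_j:\Gamma^3\to\Gamma$ and an initial symbol. For $1\le r\le q_j$ and $\xi,\chi,\rho\in\Gamma$, its states are

- *idle*, $(0;\chi)$;
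- *calling*, $(3r-2;\xi,\chi)$;
- *receiving*, $(3r-1;\xi,\chi,\rho)$;
- *releasing*, $(3r;\xi,\chi,\rho)$.

The first entry of a state $x$ is its *depth* $d(x)$. The symbol $\chi$ is the cell's own, $\xi$ comes from its left neighbor and $\rho$ from its right neighbor.

A state of depth $3q_j$ is *final*. Its *reply* is $G_j(\xi,\chi,\rho)$ and its successor is $(0;F_j(\xi,\chi,\rho))$. The successors of any other state are the states of the next depth that agree with it in the symbols common to both. The *signal* $\tau(x)$ is $\chi$ for a calling state, $(\chi,\rho)$ for a receiving state and $\emptyset$ otherwise.

We add two end cells. Cell 0 has only the states $(1;\#,\#)$ and $(2;\#,\#,\rho^*)$. Cell $N+1$ has one state, regarded as final with reply $\#$.

Initially cell 0 is calling and cells $1,\dots,N$ are idle. All cells move simultaneously. Cells $1,\dots,N$ obey the following rules.

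(A) If the left neighbor signals $\emptyset$, a final state passes to its successor and an idle state stays.

(B) Otherwise, let $\xi$ be the left neighbor's own symbol. An idle state $(0;\chi)$ passes to $(1;\xi,\chi)$. A calling state waits until the right neighbor is final, and then passes to the successor whose $\rho$ is that neighbor's reply. A final state stays. Every other state passes to its unique successor.

Cell 0 moves to its receiving state, and stays there, once cell 1 is final with reply $\rho^*$. We then say that the machine *accepts*.

Three properties hold at all times for $1\le j\le N$.

(I1) If cell $j-1$ is calling, then cell $j$ is idle or its $\xi$ is the own symbol of cell $j-1$.

(I2) If cell $j-1$ is receiving, then cell $j$ is final, has that same $\xi$, and has the reply recorded by cell $j-1$.

(I3) Otherwise cell $j$ is idle or final.

Indeed, they hold initially. In case (I3), cell $j$ is idle at the next step and cell $j-1$ cannot become receiving. A calling cell becomes receiving only when its right neighbor is final, and that neighbor stays final until it is released.

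Thus every call to one of the cells $1,\dots,N$ finds it idle. By backward induction, each call to cell $j$ ends in finite time and contains exactly $q_j$ calls to cell $j+1$. Let $k^*$ be the first time at which cell 1 is final. Then

$$q_1q_2\cdots q_N\le k^*<\infty.\tag{4}$$

The rules are deterministic, so one of the cells $1,\dots,N$ moves at every step up to time $k^*$. At time $k^*+1$, cells $2,\dots,N$ are idle, and cell 0 has moved if the machine accepts. Nothing moves afterwards.

### 3.2. Moves as minimizers

Unless stated otherwise, positive constants $c,C$ depend only on $\Gamma$, $q$ and $\theta$.

LEMMA 3.1. *There are a constant $C_0$ depending only on $\Gamma$, and a number $\omega=\omega(\Gamma,q)\in\{4^{-1},4^{-2},\dots\}$ with $\omega\ge1/(C_0q)$, for which the following holds. The states of any machine can be given rational vectors $u_j(x),v_j(x)\in\mathbb R^p$ and rational numbers $b_j(x)$, with $v_0=0$ and with $p$ and all entries bounded by $C$. In every configuration $(X_j)$ of the run, the next state of cell $j$, $0\le j\le N$, minimizes*

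$$\begin{aligned}\Phi_j(x)={}&b_j(x)+\tfrac12|u_j(x)-u_j(X_j)|^2+\tfrac12|v_j(x)-v_j(X_j)|^2\\&-\omega^{-1/2}\langle u_{j-1}(X_{j-1}),v_j(x)\rangle-\omega^{1/2}\langle u_j(x),v_{j+1}(X_{j+1})\rangle.\end{aligned}\tag{5}$$

*The first inner product is omitted for $j=0$. Every other state has a value larger by at least $\omega$.*

PROOF. In this proof $C$ depends only on $\Gamma$.

Let $1\le j\le N$, and join each state to its successors by an edge. The degrees are bounded by an integer $\Delta=\Delta(\Gamma)$. Let $I(x)$ be the indicator vector of the edges at $x$, extended by coordinates private to $x$ so that it has exactly $\Delta$ ones. For $x\ne x'$, the quantity $\frac12|I(x)-I(x')|^2$ equals $\Delta-1$ if the states are adjacent and $\Delta$ otherwise.

With unit vectors $e_l$, put $P(d)=\sum_{l=1}^d(e_{l-1}+e_l)$. Then

$$\tfrac12|P(d)-P(d')|^2=(2|d-d'|-1)_+.$$

Take an even integer $A$ with $A^2\ge8\Delta+24$. Let $V(0)=0$, and let $V(d+1)-V(d)$ equal $A^2+\Delta$ when $d\equiv1\pmod3$ and $3A^2/2$ otherwise. For the three kinds of signal, define

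$$\begin{aligned}W_j(\emptyset,x)&=3A^2d(x),\\W_j(\xi,x)&=-V(d(x))+\mathbf 1\{d(x)>0,\ \xi(x)\ne\xi\},\\W_j((\xi,\rho),x)&=W_j(\xi,x)+1-2\cdot\mathbf 1\{x\text{ is final with reply }\rho\}.\end{aligned}$$

For cell $N+1$, use the third formula with the first two set to zero. Put

$$u_j(x)=\big(e_{\tau(x)},\,AP(d(x)),\,I(x)\big),\qquad v_j(x)=\big(-\omega^{1/2}W_j(\cdot,x),\,0,\,0\big),$$

padded with zeros to a common dimension. If $x$ is receiving, let $x^-$ be its unique predecessor and set $b_j(x)=-\frac12|v_j(x)-v_j(x^-)|^2$. Otherwise set $b_j(x)=0$.

The second line of (5) is now $W_j(\tau(X_{j-1}),x)+\omega W_{j+1}(\tau(x),X_{j+1})$. We first examine the main part

$$\Psi(x)=\tfrac12|u_j(x)-u_j(X_j)|^2+W_j(\tau(X_{j-1}),x).$$

Let $x^*$ be the prescribed next state. Let $M$ consist of $X_j$ and its successors if $X_j$ is calling, and of $x^*$ alone otherwise. Then $\Psi$ is constant on $M$. Indeed, a move from a calling state to a successor adds $1+A^2+(\Delta-1)$ to the first term and subtracts $A^2+\Delta$ from the second. We claim that

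$$\Psi(x)-\Psi(x^*)\ge1+D\quad\text{for }x\notin M,\qquad D=|d(x)-d(x^*)|.\tag{6}$$

Consider the coefficient of $A^2$ in $\Psi(x)$ as a function of $d(x)$.

- Under rule (A), all its increments are at least 1, so its minimum is at depth 0.
- Under rule (B), its increments are at most $-2$ up to depth $d(X_j)$. The next increment, if there is one, is 0 for a calling state and $-1/2$ otherwise. All later increments are at least $1/2$.

If $d(x)$ is not the depth of a state in $M$, this term therefore contributes at least $A^2D/4$ to the left side of (6). The other terms contribute at least $-(\Delta+4)-\Delta D$. The choice of $A$ gives (6).

If $d(x)$ is the depth of a state in $M$, compare $x$ with that state. The term involving $I$ is larger for $x$ by at least 1. By (I1)–(I3), no other term is smaller. Here $D\le1$, so in this case we obtain (6) with right side $(1+D)/2$. This weaker form of (6), valid for all $x\notin M$, is all that we use.

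We have $|W_j|\le Cq$, $|b_j|\le C\omega$ and $|W_j(\tau,x)-W_j(\tau,x^*)|\le C(1+D)$. Factoring the difference of squares in (5) gives

$$|(\Phi_j-\Psi)(x)-(\Phi_j-\Psi)(x^*)|\le C\omega q(1+D).$$

Take the largest $\omega\in\{4^{-1},4^{-2},\dots\}$ with $C\omega q\le1/4$. Then every $x\notin M$ loses by at least $1/4\ge\omega$.

It remains to compare a calling state $X_j$ with its successors. For the successor $x$ that records $\rho$, the term $b_j(x)$ cancels the square involving $v_j$. Thus $\Phi_j(x)-\Phi_j(X_j)$ is $-\omega$ if $X_{j+1}$ is final with reply $\rho$, and $+\omega$ otherwise. This is rule (B).

For cell 0, take $u_0(x)=(e_{\tau(x)},0,0)$, with $b_0=0$ in the calling state and $b_0=-1$ in the receiving state. The last computation applies to the calling state. Leaving the receiving state costs $2+\omega$. □

REMARK 3.1. The squared distances between the $P(d)$ grow only linearly in depth. This permits $\omega$ of order $1/q$, which is the source of the sharp exponents below.

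### 3.3. Averaging subsequences

A *selection* from a list is a strictly increasing sequence $\pi$ of $K$ of its indices.

LEMMA 3.2. *Given a machine and an integer $H\ge1$, put $\nu=N+H$. There are lists $z_1,z_2$ of at most $C\nu$ rational numbers in $[0,1]$, selections $\pi_i^k$ of a common length $K$, and a number $s\in[c\omega^{N/2}/N,1]$ with the following properties. Write $\zeta^k=(z_1\circ\pi_1^k+z_2\circ\pi_2^k)/2$.*

(i) *Suppose that $\tilde z_i$ and $\tilde\zeta$ differ entrywise from $z_i$ and $\zeta^k$ by at most $cs/\nu^2$. Then $\pi_i^{k+1}$ minimizes $|\tilde z_i\circ\pi-\tilde\zeta|^2$, and every other selection loses by at least $cs^2$.*

(ii) *Let $d_r$ be the distance from $\zeta^k(r)$ to the nearest entry of $z_i$. Then $d_r\le1/8$ and $|z_i\circ\pi_i^{k+1}-\zeta^k|^2\le\sum_rd_r^2+1/100$.*

(iii) *The numbers $R_r=\max_{i,k}[\pi_i^k(r+1)-\pi_i^k(r)]$ have sum at most $C\nu$.*

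(iv) *For $1\le k\le k^*$, some entry of $\zeta^k-\zeta^{k-1}$ has modulus at least $s/2$. For $k>k^*$, $\zeta^k$ does not depend on $k$.*

(v) *At $H$ of the positions, $\zeta^k$ equals $3/4$ if $k>k^*$ and the machine accepts, and equals $7/8$ otherwise. Over the other positions, $\sum_r(\zeta^k(r)-\zeta^0(r))^2\le1$.*

PROOF. *The lists.* Divide the $K$ positions into consecutive segments $S_0,\dots,S_{N+1}$. The segment $S_0$ has one ordinary position followed by $H$ *special* positions. Each other segment has $p+2$ ordinary positions.

If there are $K'$ ordinary positions, give them the distinct *levels* $\ell,2\ell,\dots,K'\ell$, where $\ell=1/(4K'+4)$. Put $s_j=c_1\ell\omega^{j/2}$ and $s=s_N$. The rational constants $L$, $\Lambda$ and $c_1$ will be chosen in that order.

Add a cell $-1$ with one state. Each state $x$ of cell $j$ gets a *row* of numbers indexed by $S_j\cup S_{j+1}$, where nonexistent segments are omitted. Outside $S_0$, the deviations of this row from the levels are

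$$\begin{aligned}&\big(s_jh_j^-(x),\ s_jv_j(x),\ -2\Lambda s_{j-1}\big)&&\text{on }S_j,\\&\big(-2\Lambda s_{j+1},\ s_ju_j(x),\ s_jh_j^+(x)\big)&&\text{on }S_{j+1}.\end{aligned}$$

At the first position of $S_0$, cell 0 has deviation $s_0h_0^-(x)$ and cell $-1$ has deviation $-2\Lambda s_0$. The special entries equal 1 in the calling row of cell 0. They equal $3/4$ in its receiving row and in the row of cell $-1$.

Number the states of each cell by $\iota(x)=1,2,\dots$. Set $h_{N+1}^-=0$ and, for $0\le j\le N$,

$$2\Lambda h_j^+(x)=L\iota(x),\qquad2\Lambda h_j^-(x)=b_j(x)-\tfrac12|u_j(x)|^2-\tfrac12|v_j(x)|^2-L\iota(x).$$

The list $z_1$ consists of all rows of the even cells, ordered by cell and then by $\iota$. The list $z_2$ is formed likewise from the odd cells. Let $\pi_i^k$ select the rows of the states at time $k$.

*Keeping to the levels.* Let $D_r$ be the largest absolute deviation at the ordinary position $r$. The $s_j$ decrease geometrically, so a small $c_1$ ensures that $\sum_r(2D_r)^2\le\ell^2/8$. In particular, all ordinary entries lie in $[0,1/4]$.

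At each special position, $\pi_i^{k+1}$ takes an entry nearest to $\zeta^k$. Its cost over the ordinary positions is at most $\ell^2/8$. This proves (ii), and (v) follows as well.

Call a selection *faithful* if each ordinary position takes an entry of its own level and each special position takes a special entry. An unfaithful selection costs at least $\ell^2/4$ beyond the unavoidable cost of the special positions. It therefore loses to $\pi_i^{k+1}$ by at least $\ell^2/8$.

*Keeping to one row.* A faithful selection makes independent choices in the different cells of its list. Fix $0\le j\le N$, and measure the cost of cell $j$ in units of $s_j^2$. If its first or last position takes an entry from row $x$, the cost there is, up to a term independent of $x$,

$$2\Lambda h_j^\mp(x)+h_j^\mp(x)\big(h_j^\mp(x)-h_j^\mp(X_j)\big).\tag{7}$$

For fixed $L$, a large $\Lambda$ makes the second term at most $\omega/8$ in modulus.

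The rows used along the cell have nondecreasing numbers. If they are not all the same, the terms $L\iota$ contribute at least $L$. The remaining choice-dependent costs at ordinary positions are bounded independently of $L$ and $\Lambda$, and the special positions offer no gain. For large $L$, such a choice therefore loses by at least 1.

For a complete row $x$, apply the identity

$$|w-(w_0+w_1)/2|^2=\tfrac12|w-w_0|^2+\tfrac12|w|^2-\langle w,w_1\rangle+\text{const}$$

to the vector entries, with $w_0$ the cell's current entries and $w_1$ those of its neighbors. Together with (7), it shows that the cost is $\Phi_j(x)$ plus a constant, with error at most $\omega/4$. By Lemma 3.1, every wrong choice in cell $j$ loses by at least $\omega s_j^2/2$ in the original units.

*Perturbations.* Entrywise changes of size $\delta\le1$ alter any cost by at most $C\nu\delta$. For $\delta\le cs/\nu^2$ with $c$ small, this is less than a quarter of the margin for selections that are unfaithful or wrong in cell 0.

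In a cell $j\ge1$, faithful selections have residuals at most $Cs_j$. Their costs in that cell change by at most $C(s_j\delta+\delta^2)\le\omega s_j^2/8$. This proves (i).

We have $R_r=1$ except at the end of a segment, where $R_r$ is at most the total length of the rows of two cells. This gives (iii). Finally, when a cell $j\ge1$ moves, $I(x)$ changes in a coordinate where $v_{j+1}$ vanishes. There $\zeta^k$ moves by $s_j/2$, which gives (iv). □

### 3.4. From subsequences to warps

By the *scalar iteration* for $y_1,y_2:\{0,\dots,n\}\to\mathbb R$, we mean (2) with $y_i$ in place of $Y_i$ and with the cost

$$\sum_{t=1}^n\Big[\big(y_i(g(t))-\eta(t)\big)^2+\psi\big(g(t)-g(t-1)\big)\Big].$$

PROPOSITION 3.3. *There is $c_2>0$ with the following property. Let $n$ be even, take a machine with $N\le c_2n$, and put $H=\lfloor c_2n\rfloor$. Then there are rational sequences $y_1,y_2$ with $\max|y_i|=1$, and times $t_1<\dots<t_K$, as follows. Define*

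$$\bar\eta^k(t_r)=\frac{29+\zeta^k(r)}{32},\qquad\bar\eta^k(t)=0\text{ at all other times}.$$

*Let $\psi$ be convex with $\psi(1)=0$ and $\kappa=\psi(0)+\psi(2)\le5/8$, and let $0\le\delta\le cs/n^2$. For any data within $\delta$ of $y_1,y_2$, the $k$th average of the scalar iteration is within $\delta$ of $\bar\eta^k$, entrywise, for every $k\ge0$. For $\delta=0$, the aligned sequences are unique.*

PROOF. Work in the window of length $\theta n/4$ centered at $n/2$. Reserve two stretches of consecutive odd times, one for each list. Beyond them choose odd times $t_r$ with $t_{r+1}-t_r=2R_r$, and call these times *active*. By Lemma 3.2(iii), everything fits when $c_2$ is small. Define the data as follows.

- At even times, $y_1=y_2=0$.
- On the stretch for list $i$, $y_i$ runs through $(29+z_i)/32$ and $y_{3-i}=-y_i$.
- At active times, $y_1=1$ and $y_2=2\bar\eta^0-1\in[26/32,28/32]$.
- At all other odd times, $y_1=1$ and $y_2=-1$.

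The identity warps give the average $\bar\eta^0$. We proceed by induction on $k$.

Adding a multiple of $x-1$ to $\psi(x)$ does not change the cost of any warp. We may therefore assume that $\psi(0)=\psi(2)=\kappa/2$. By convexity, every step of length other than 1 then costs at least $\kappa/2$.

*A reference warp.* There is a warp that sends the active times to the entries selected by $\pi_i^{k+1}$ and all other times to even positions. It enters and leaves each active time by a step of length 1, and otherwise uses steps 0 and 2.

To see this, note that advancing by $j\le R_r$ list entries takes $j+1\le2R_r$ nonzero steps. Before $t_1-1$ and after $t_K+1$, follow the straight line to the corner, rounded down to an even integer. Its slope is at most 2, and it respects the band. The reference warp has penalty $P_0=\kappa(n-2K)/2$.

*Other warps.* First let $\delta=0$. Suppose that a warp sends $O$ inactive times to odd positions. Every step of length 1 has an odd endpoint, so the penalty is at least $P_0-\kappa O$. Each of these $O$ times costs at least $(26/32)^2>\kappa+32^{-2}$.

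An active time sent outside the stretch for list $i$ costs at least $32^{-2}$. Inside that stretch, the smallest possible cost at $t_r$ is $32^{-2}d_r^2\le32^{-2}/64$.

By Lemma 3.2(ii), a warp with either defect loses to the reference warp by at least $32^{-2}/2$. Perturbing the data and the current average by $\delta$ changes each cost by at most $Cn\delta$. Hence neither defect occurs in an optimal warp for the perturbed data either.

*The optimal selection.* An inactive time lies between any two active times, so an optimal warp induces a strictly increasing selection $\pi$. Its cost is at least

$$P_0+32^{-2}|\tilde z_i\circ\pi-\tilde\zeta|^2,$$

where $\tilde z_i$ and $\tilde\zeta$ are within $32\delta$ of $z_i$ and $\zeta^k$. The reference warp exceeds this expression, evaluated at $\pi_i^{k+1}$, by at most $4n\delta^2$. For small $c$, Lemma 3.2(i) forces $\pi=\pi_i^{k+1}$. Averaging completes the induction. □

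## 4. Worst-case convergence

THEOREM 4.1. *Let $m=2$. Fix $\alpha\in[0,1]$, $\theta\in(0,1]$ and a penalty satisfying Assumption 1. There is $c>0$ such that the following hold for iteration (2), however ties are broken.*

(i) *For every large even $n$, there are $f_1,f_2\in C^\infty[0,1]$ with $T(0)\ge2^{cn}$ and*

$$|\eta^k-\eta^\infty|_n\ge c,\qquad J^k-J^\infty\ge c\qquad\text{for all }k\le2^{cn}.$$

(ii) *For every $\gamma>0$ and all sufficiently small $\varepsilon$, there are a grid with $n\le C_\gamma\log(1/\varepsilon)$ and $f_1,f_2\in C^\infty[0,1]$ with $T(\varepsilon)\ge\varepsilon^{-2+\gamma}$.*

(iii) *Given the grid values of $f_i/\|f_i\|$ and $f_i'/\|f_i'\|$ as rational numbers, it is PSPACE-hard to distinguish $|\eta^\infty-\eta^0|_n\le c$ from $|\eta^\infty-\eta^0|_n\ge2c$.*

REMARK 4.1. By (3), the order $2^{\Theta(n)}$ in (i) and the exponent 2 in (ii) are sharp. Repeating each curve $m/2$ times extends the theorem to every even $m$.

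REMARK 4.2. For two curves, the global minimum of the cost can be found in $O(n^5)$ operations by dynamic programming over $(t,g_1(t),g_2(t))$. The difficulty in (iii) thus belongs to the iteration itself.

PROOF OF THE THEOREM. Given $y_i$ from Proposition 3.3, choose a smooth $f_i$ with $\|f_i\|=1$ and

$$f_i(t/n)=f_i'(t/n)/\|f_i'\|=0.9\,y_i(t).$$

To do so, take a large $B$ and use short pieces of slope $0.9By_i(t)$ at the grid points. Join them smoothly so that $|f_i|\le1$ and $|f_i'|\le B$, with both bounds attained between grid points.

Put $w=0.81(\alpha^2+(1-\alpha)^2)\ge0.405$. Then (1) is $w/n$ times the scalar cost with $\psi=2\phi/w$. Assumption 1 gives $\kappa\le5/8$. Hence $\eta^k=0.9\,\bar\eta^k\,(\alpha,1-\alpha)$.

(i) Take $\Gamma=\{\#\}$, $q_j=2$ and $N=\lfloor c_2n\rfloor$. The machine accepts, and $k^*\ge2^N$ by (4). Lemma 3.2(iv) gives $T(0)>k^*$. By Lemma 3.2(v), for all $k\le k^*$,

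$$|\eta^k-\eta^\infty|_n^2\ge\frac{wH}{256^2n}\ge c.$$

Since $\eta^\infty=\eta^{k^*+1}$, Lemma 2.1 gives the bound on the cost.

(ii) Take $\Gamma=\{\#\}$ and $q_j=q$, where $2\log q/\log(2C_0q)>2-\gamma/2$. This is possible because $C_0$ does not depend on $q$. Let $N$ be the largest integer with $(2C_0q)^{-N/2}\ge\varepsilon$, and let $n$ be the least even integer with $c_2n\ge N$. For small $\varepsilon$,

$$s\ge c\,2^{N/2}\varepsilon/N,\qquad k^*\ge q^N\ge q^{-1}\varepsilon^{-2+\gamma/2}\ge\varepsilon^{-2+\gamma}.\tag{8}$$

Each of the first $k^*$ steps has norm at least $cs/\sqrt n$. Since $n\le CN$, this exceeds $\varepsilon$ once $N$ is large.

(iii) Fix a one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Record the head and its state in the tape symbols. One step then replaces each symbol by a function $F$ of that symbol and its two neighbors, with $\#$ beyond the ends of the tape. Arrange that halting configurations are fixed, and that the first symbol at halting is $\rho^*$ exactly on acceptance. On a tape of length $r$, halting occurs in fewer than $2^{N_1}$ steps, where $N_1=O(r)$.

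The first $N_1$ cells of our machine have initial symbol $\#$, $q_j=2$, $F_j\equiv\#$ and $G_j(\xi,\chi,\rho)=\rho$. The next $r$ cells hold the initial tape and have $q_j=1$, $F_j=F$ and $G_j(\xi,\chi,\rho)=\chi$.

During a call to the first tape cell, every tape cell learns the old symbols of both neighbors. It stores its new symbol on becoming idle. Each such call therefore performs one Turing step. There are $2^{N_1}$ such calls, and the last reply is passed to cell 0. So the two machines accept the same inputs.

Take $n=O(N)$ sufficiently large. The data have $O(n)$ bits per entry and are computable in polynomial time. By Lemma 3.2(v), $|\eta^\infty-\eta^0|_n$ is bounded below by a positive constant on acceptance, and is at most $n^{-1/2}$ otherwise. □

REMARK 4.3. The derivatives of our curves grow with $n$, so there is no conflict with convergence by contraction when the penalty is large relative to those derivatives. We do not treat penalties beyond Assumption 1. Nor do we treat the penalty on $g(t)-t$ used in the programs of Wang and Gasser (1999, Section 4.4).

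## 5. Applications to related algorithms

### 5.1. Barycenter averaging

In DBA, a sequence $y$ is matched to the current average $\eta$ by a path of index pairs $(j,t)$. The path joins the first pair to the last with steps $(1,0)$, $(0,1)$ and $(1,1)$, and it minimizes $\sum(y(j)-\eta(t))^2$. Each $\eta(t)$ is then replaced by the mean of all entries matched to it.

THEOREM 5.1. *There is $c>0$ such that, for every large $n$, DBA takes at least $2^{cn}$ iterations on some pair of real sequences of length $n$, from a suitable initial average of length at most $n$. All optimal paths in this run are unique. Computing the output of DBA from two rational univariate sequences and a rational initial average is PSPACE-hard.*

PROOF. Apply Lemma 3.2 with $H=1$. For a small $\lambda>0$, encode a number $z$ by the word

$$E(z)=(p_+,-p_+,p_-,-p_-),\qquad p_\pm=1\pm\lambda z-\lambda^2z^2/2.$$

Encode a list by writing its words with a zero between consecutive words and at both ends. Append further zeros to reach length $n$. The average at time $k$ will have the same form, with the $K$ words $(E(a_r)+E(b_r))/2$, where $a=z_1\circ\pi_1^k$ and $b=z_2\circ\pi_2^k$. We start with $k=0$.

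First let $\lambda=0$, and suppose that $y$ has $Q$ words. Let $B_t$ be the interval of indices matched to $t$. The cost of the path is

$$\sum_t\sum_{j\in B_t}y(j)^2-\sum_{t:\,\eta(t)\ne0}\Big(2\eta(t)\sum_{j\in B_t}y(j)-|B_t|\Big).$$

The first term is at least $4Q$, with equality only if no nonzero entry is used twice. Every interval sum of $y$ lies in $\{-1,0,1\}$. So each bracket is at most 1, with equality only if $B_t$ is a single index with $y(j)=\eta(t)$.

The cost is therefore at least $4(Q-K)$. Equality holds exactly when the words of $\eta$ are matched entry by entry to a selection of words of $y$, and everything else is matched to zeros of $\eta$. All other paths cost at least 1 more. Hence, for $\lambda\le c/n$, optimal paths still have this form.

A direct computation gives

$$\langle E(z),E(a)\rangle=4-2\lambda^2(z-a)^2+\lambda^4z^2a^2.$$

The path belonging to a selection $\pi$ therefore has cost

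$$\text{const}+4\lambda^2|z_i\circ\pi-\zeta^k|^2+O(K\lambda^4).$$

For a rational $\lambda=cs/n$ with $c$ small, Lemma 3.2(i) shows that $\pi_i^{k+1}$ is the unique optimum. Every word has sum zero, so the zeros of the average remain zero. This proves the asserted form of the average at time $k+1$.

The difference between the first and third entries of its $r$th word is $2\lambda\zeta^{k+1}(r)$. Both conclusions now follow from the machines used for Theorem 4.1(i) and (iii), with $n$ of order $N$. □

### 5.2. Continuous time

Now replace (1) by

$$\int_0^1\big[\,|Y_i(g(x))-\eta(x)|^2+a(g'(x)-1)^2\,\big]\,dx,$$

minimized over nondecreasing absolutely continuous maps of $[0,1]$ onto itself. Minimizers exist for $a>0$ by weak compactness in $H^1$. Define $T(\varepsilon)$ with the $L^2$ norm. The bound $T(\varepsilon)\le1+\varepsilon^{-2}$ holds as before.

THEOREM 5.2. *Let $0<\alpha<1$ and $\gamma>0$. For all sufficiently small $\varepsilon$, there are $f_1,f_2\in C^\infty[0,1]$ and $a_0>0$, depending on $\varepsilon$, such that $T(\varepsilon)\ge\varepsilon^{-2+\gamma}$ whenever $0<a\le a_0$.*

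PROOF. Use the sequences $y_i$ from the proof of Theorem 4.1(ii), with $\psi=0$ and $\theta=1$. Put $\beta=(1-\alpha)/4$ and $y_i(n+1)=1/\beta$.

Consider all sequences $(y_i(j_t))_{t=0}^n$ with $0\le j_0\le\dots\le j_n\le n+1$. Replacing an index $n+1$ by $n$ brings such a sequence closer to $\bar\eta^k$. Setting $j_0=0$ and $j_n=n$ either does the same or leaves the sequence unchanged. By Proposition 3.3, the nearest sequence is therefore unique, and it is the aligned sequence of the scalar iteration.

Cut $[0,1]$ into $n+2$ equal intervals. Let $f_i$ equal $\beta y_i(t)$ on interval $t$, apart from smooth monotone transitions of length $O(\delta)$. Require $|f_i'|\le1/\delta$, with equality wherever $f_i$ is farther than $\delta$ from both adjacent values. Then $\|f_i\|=1$ and $\|f_i'\|=1/\delta$.

Let $j(x)$ be the nondecreasing index that switches when $f_i$ comes within $\delta$ of its next value, and let $Q(x)$ be the second coordinate of $Y_i(x)$. At every $x$, either $|f_i(x)-\beta y_i(j(x))|\le\delta$, or else $j(x)\le n$ and $|Q(x)|=4\beta$. In both cases, for $0\le e\le1$,

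$$|Y_i(x)-(\alpha\beta e,0)|^2\ge\alpha^2\beta^2\big(y_i(j(x))-e\big)^2+\tfrac12Q(x)^2-C\delta.\tag{9}$$

Let $\eta_*^k$ equal $(\alpha\beta\bar\eta^k(t),0)$ on interval $t\le n$ and $(\alpha,0)$ on the last interval. We show by induction that $\eta^k\to\eta_*^k$ in $L^2$ as $(\delta,a)\to0$. This is clear for $k=0$.

By the induction hypothesis, replacing $\eta^k$ by $\eta_*^k$ changes all costs uniformly by $o(1)$. Consider piecewise linear warps that rest for most of the time at the centers of the optimal intervals. Their penalties tend to zero with $a$. The minimum cost is thus at most $\alpha^2\beta^2/(n+2)$ times the discrete minimum, plus $o(1)$.

Conversely, let $g$ be a minimizer. Each $u\in[0,1)$ gives nondecreasing indices $j_t=j(g((t+u)/(n+2)))$. Sum (9) over $t$ and integrate over $u$. Comparison with the upper bound has three consequences:

- the set of $u$ giving a nonoptimal sequence has measure tending to zero;
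- $Q\circ g\to0$ in $L^2$;
- the cost on the last interval tends to zero.

Hence the aligned curves converge in $L^2$ to the required step functions, which completes the induction.

By (8), the first $k^*$ steps of $\eta_*^k$ have norm above $2\varepsilon$ for small $\varepsilon$. Only finitely many steps are involved, so small enough $\delta$ and $a_0$ give the theorem. □

## 6. Noisy data

Measurement error rules out the exponential behavior, and we can say by how much. Suppose that we observe

$$y_{it}=f_i(t/n)+\sigma Z_{it},\qquad t=0,\dots,n;\quad i=1,2.$$

ASSUMPTION 2. The $Z_{it}$ are independent and standard normal, $0<\sigma\le1$, $\|f_i\|\le1$ and $n\ge2$. Iteration (2) is run with $\alpha=1$ on the unsmoothed values $y_{it}/\max_l|y_{il}|$.

THEOREM 6.1. *Suppose that Assumptions 1 and 2 hold.*

(i) *With probability at least $1-1/n$, we have $T(0)\le Cn^{12}\sigma^{-2}$, where $C$ is absolute.*

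(ii) *For every $\gamma>0$ and all sufficiently small $\sigma$, there are a grid with $n\le C_\gamma\log(1/\sigma)$ and smooth $f_1,f_2$ such that, with probability at least $1-1/n$,*

$$T(0)\ge\sigma^{-2+\gamma}\qquad\text{and}\qquad|\eta^k-\eta^\infty|_n\ge c_\gamma>0\quad\text{for all }k\le\sigma^{-2+\gamma}.$$

REMARK 6.1. Part (i) follows the usual argument of smoothed analysis, applied to DBA by Brüning, Driemel, Ergür and Röglin (2024). The new statement is (ii). It shows that no bound of the form $n^{C}\sigma^{-b}$ with $b<2$ is possible for iteration (2).

PROOF OF THE THEOREM. (i) Each entry of $\eta^{k+1}-\eta^k$ has the form $(D_1+D_2)/2$, where

$$D_i=\frac{y_{ij_i}-y_{ij_i'}}{\max_l|y_{il}|}.$$

If the entry is nonzero, then $j_i\ne j_i'$ for some $i$, say $i=1$. Fix the four indices. On the event $|y_{1j_1}|\le|y_{1j_1'}|$, the denominator of $D_1$ equals $M=\max_{l\ne j_1}|y_{1l}|$, and $EM\le C\sqrt{\log n}$. Condition on all observations except $y_{1j_1}$, and treat the complementary event symmetrically. This gives

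$$P(|D_1+D_2|\le x)\le Cx\sqrt{\log n}/\sigma.$$

Take $x=c\sigma n^{-5}(\log n)^{-1/2}$ and sum over the at most $(n+1)^4$ choices of indices. With probability at least $1-1/n$, every nonzero step has norm at least $x/(2\sqrt n)$. Lemma 2.1 then gives $T(0)\le1+4n/x^2$.

(ii) Use the machine of Theorem 4.1(ii) with $\varepsilon=\sigma$. Choose smooth $f_i$ with $\|f_i\|=1$ and $f_i(t/n)=y_i(t)$. Since $\max|y_i|=1$, the normalized data differ from $y_i$ by at most $2\sigma\max_{i,t}|Z_{it}|$.

By (8), the perturbation allowed in Proposition 3.3 is at least $c2^{N/2}N^{-3}\sigma$. For small $\sigma$, the Gaussian tail bound shows that the data are within this tolerance with probability at least $1-1/n$.

On that event, apply the proposition with $\psi=2\phi$. Lemma 3.2(iv) gives $T(0)>k^*$, and Lemma 3.2(v) gives $|\eta^k-\eta^\infty|_n\ge c_\gamma$ for all $k\le k^*$. Finally, $k^*\ge\sigma^{-2+\gamma}$ by (8). □
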